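# Optimal generalization of gradient methods long before max-margin convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-margin implicit bias is the usual explanation of why unregularized training generalizes, but its limit is approached only at a logarithmic rate. We show that the statistical guarantee of the limit arrives in polynomial time. Our main result is a high-probability margin bound for gradient iterates, in which complexity is the accumulated gradient mass divided by the margin. It covers convex nonincreasing losses, arbitrary stepsizes, non-separable data, and perturbed gradients. For the logistic loss and data with margin $\gamma$, it gives test error $O((\gamma^{-2}+\log(1/\delta))/n)$ with probability $1-\delta$, which no learner can improve beyond a constant. This holds for the last iterate of gradient descent and of reshuffled mini-batch SGD, with any constant stepsize and momentum. It also holds for two-layer ReLU networks of polylogarithmic width. If the loss derivative instead decays like $x^{-\beta}$, the worst-case error of gradient descent is $\Theta((\gamma^2n)^{-\beta/(\beta+1)})$, so the tail of the loss changes the sample complexity polynomially.

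## 1 Introduction

Let a linear classifier be fitted to $n$ separable examples $z_i=y_ix_i$ by the recursion

$$
w(t+1)=w(t)-\eta\nabla L(w(t)),\qquad L(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle).
$$

For the logistic loss, the direction of $w(t)$ tends to that of the hard-margin support vector machine (SVM) [1]. The SVM is an optimal learner. If the data lie in the unit ball and have margin $\gamma$, then with probability $1-\delta$ its test error is at most of order

$$
\frac{\gamma^{-2}+\log(1/\delta)}{n},\tag{1}
$$

which is the minimax rate [2]. The direction, however, converges only logarithmically in $t$ [1, 3]. Do the iterates that we can actually compute already attain (1)?

Two natural routes fall short. Bao [4] shows that the correlation with the max-margin direction reaches $\gamma$, and sometimes $\sqrt\gamma$, early in training. Yet a correlation near $\sqrt{1-\gamma^2}$ is needed even to certify that the training set is separated. Alternatively, the iterates soon have margin $\Omega(\gamma)$ [5], so uniform margin bounds apply. Those bounds necessarily lose a factor $\log(\gamma^2n)$ [6, 7].

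We answer the question affirmatively by using the trajectory itself. Theorem 6 bounds the test error of a gradient iterate by its training margin error and the total weight that the run has placed on the examples. Theorem 8 deduces (1) for gradient descent and momentum SGD, on linear models and ReLU networks. Theorem 9 determines the slower rate for polynomially tailed losses.

### 1.1 Setup

We write $a\lesssim b$ for $a\le Cb$, where $C$ is absolute unless stated otherwise. The examples are i.i.d., and each has a signed feature $z\in\mathbb R^d$ with $\|z\|\le1$. For a linear model, $z=yx$. No bound depends on $d$. Put

$$
\operatorname{err}_\theta(w)=\Pr_z(\langle w,z\rangle\le\theta).
$$

Training lasts $T$ epochs. Example $i$ carries a vector of time stamps $U_i\in[0,1]^T$. These vectors are i.i.d. and independent of the data. In epoch $j$, examples are visited in increasing order of $U_{ij}$, and those with equal stamps form one *round*. Constant stamps give full-batch training, and independent uniform stamps give random reshuffling.

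**Definition 1 (Gradient run).** Fix nonincreasing functions $h_1,\dots,h_T:\mathbb R\to[0,\infty)$. A gradient run starts at $w(0)=0$. If round $s$ belongs to epoch $j$ and visits the set $I_s$, then

$$
w(s+1)=w(s)+\sum_{i\in I_s}a_i(s)\zeta_i(s),\qquad a_i(s)=h_j\big(\langle w(s),z_i\rangle+\xi_i(s)\big).
$$

Here $\xi_i(s)$ and $\zeta_i(s)$ are arbitrary measurable functions of the training examples and stamps. The run is *$(\varepsilon,R)$-accurate* if, throughout,

$$
\|w(s)\|\le R,\qquad|\xi_i(s)|\le\varepsilon,\qquad\|\zeta_i(s)-z_i\|\le\varepsilon/R.
$$

It is *exact* if $\xi_i(s)=0$ and $\zeta_i(s)=z_i$, which we regard as the case $(\varepsilon,R)=(0,\infty)$. Its *mass* and *quadratic variation* are

$$
A=\sum_s\sum_{i\in I_s}a_i(s),\qquad Q=\sum_s\|w(s+1)-w(s)\|^2.
$$

Gradient descent on a convex nonincreasing loss, with any prescribed stepsizes $\eta_j$, is an exact run with $h_j=-\eta_j\ell'/n$. The loss need not be smooth. The perturbations will absorb mini-batching, momentum, and the nonlinearity of a network.

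### 1.2 Related work

Shamir [5] proves that gradient methods on separable data have test error $\widetilde O(1/(\gamma^2t)+1/(\gamma^2n))$. Schliserman and Koren [8] obtain nearly matching upper and lower bounds on the *surrogate* risk for general tails. For the logistic loss and small stepsizes, the statistical term of their high-probability bound is $\log^2t\,(\log^3n+\log(1/\delta))/(\gamma^2n)$. For networks, Ji and Telgarsky [9] show that polylogarithmic width suffices under a tangent-kernel margin, and rates $\widetilde O(1/(\gamma^2n))$ appear in [10, 11]. Theorem 8 has none of these logarithmic factors.

The rate (1) is known for the SVM [2] and for the Perceptron cycled to convergence [12]. The first proof uses the optimality conditions of the SVM. The second uses the fact that most examples never cause an update. Neither property holds for logistic iterates.

Uniform stability [13, 14, 15] also controls generalization through the trajectory. It charges the largest possible influence of one example, which grows like $\eta t/n$, and in the convex case it requires nonexpansive steps. We charge the mass actually spent and do not require nonexpansive steps. In particular, we allow stepsizes at which the loss oscillates [16].

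Our reduction to a counting problem is taken from Hanneke and Kontorovich [2], the closest earlier work. The counting argument is different. Its use of a best weighted subfamily follows the spread-family device of [17]. Gaussian smoothing as an analytical tool for gradient iterates appears in [18].

### 1.3 Review of the deletion argument for the SVM

**Theorem 2 ([2], special case).** *Suppose that $\langle u,z\rangle\ge\gamma$ almost surely for some unit vector $u$. With probability at least $1-\delta$, the hard-margin SVM $\hat w$ satisfies $\operatorname{err}_0(\hat w)\lesssim(\gamma^{-2}+\log(1/\delta))/n$.*

The proof starts from an identity valid for any learner $w$ and any event $\mathcal E$ determined by its training sample. Draw $n+q$ examples. For each set $B$ of $q$ indices, let $w_B$ be trained on the other $n$ examples. Let $\mathcal F$ consist of those $B$ for which the retained sample satisfies $\mathcal E$ and $\langle w_B,z_i\rangle\le\theta$ for every $i\in B$. All $q$-sets are equally likely to belong to $\mathcal F$, so

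$$
\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{err}_\theta(w)^q\big]=\binom{n+q}{q}^{-1}\mathbb E|\mathcal F|.\tag{2}
$$

For the SVM, [2] bounds $|\mathcal F|$ by repeatedly revealing whether a well-chosen index is deleted. The optimality conditions supply an index that reduces the variance of $w_B$ enough to pay for the information revealed.

A gradient iterate has no such conditions, and an index that is informative at one time may be useless at another. We therefore choose what to reveal afresh in every round, by maximizing a potential. We use (2) below, but not Theorem 2.

## 2 Structural properties of deleted runs

Fix $N=n+q$ examples with their stamps, a threshold $\theta$, a gap $m>0$, and an integer $r\ge0$. Number the rounds of this pooled sample by $s=0,\dots,s_*-1$. For a $q$-set $B$, write $w_B(s)$ for the run on the examples outside $B$, and set $a_i(s)=0$ for $i\in B$. This run stays still in rounds that contain only deleted examples. Its output is $w_B=w_B(s_*)$.

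Let $\mathcal F$ be a nonempty family of $q$-sets such that, for every $B\in\mathcal F$:

- the run is $(\varepsilon,R)$-accurate;
- $\langle w_B,z_i\rangle\le\theta$ for all $i\in B$;
- at most $r$ indices $i\notin B$ have $\langle w_B,z_i\rangle<\theta+m$.

Under $B$, call an index *deleted* if it lies in $B$, *low* if it is retained with final score below $\theta+m$, and *high* otherwise. A *pinning* $\pi$ declares some indices deleted and some others low. Let $\mathcal F_\pi$ be the subfamily that agrees with it. For a parameter $p\in(0,1/2]$, give $\pi$ the reward

$$
\rho(\pi)=\big(p(1-p)\big)^{-\#\text{deleted}}\,(1-p)^{-\#\text{low}},
$$

where the exponents count pinned indices. If $\mathcal F_\pi\neq\emptyset$, then

$$
\rho(\pi)\le p^{-q}(1-p)^{-q-r}.\tag{3}
$$

The first lemma extracts from $\mathcal F$ a distribution that is concentrated in every direction.

**Lemma 3 (Localization).** *Let $\sigma>0$. For each $B\in\mathcal F$, let $c_B>0$ and let $X_B$ be a vector whose first $d$ coordinates are $w_B$. Choose $(\pi,v)$ to maximize*

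$$
\rho(\pi)\sum_{B\in\mathcal F_\pi}c_B\exp\Big(-\frac{\|X_B-v\|^2}{2\sigma^2}\Big).
$$

*Let $\nu$ be the distribution on $\mathcal F_\pi$ proportional to the summands, and put $p_i=\nu(i\in B)$. Then:*

*(a) $\mathbb E_\nu X_B=v$, and $\mathbb E_\nu e^{\langle X_B-v,\lambda\rangle}\le e^{\sigma^2\|\lambda\|^2/2}$ for every vector $\lambda$.*

*(b) A pinned index has $p_i\in\{0,1\}$. Every other index has $p_i\le\min\{p,\ p^{-2}e^{-m^2/(4\sigma^2)}\}$.*

*Proof.* A maximizer exists because there are finitely many pinnings and the objective vanishes as $\|v\|\to\infty$.

Replacing $v$ by $v+\sigma^2\lambda$ multiplies the objective by $\mathbb E_\nu e^{\langle X_B-v,\lambda\rangle-\sigma^2\|\lambda\|^2/2}$. This factor is at most one. Its gradient at $\lambda=0$ therefore vanishes, and (a) follows.

The claim about pinned indices is immediate. If $i$ is not pinned, pinning it cannot increase the objective. Hence $p_i\le p(1-p)$ and $\nu(i\text{ is low})\le1-p$, which leaves $\nu(i\text{ is high})\ge p^2$. Draw $B,B'$ independently from $\nu$. If $i$ is high under $B$ and deleted under $B'$, the two scores differ by at least $m$. By (a) and Chernoff's bound,

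$$
p^2p_i\le\Pr\big(\langle w_B-w_{B'},z_i\rangle\ge m\big)\le e^{-m^2/(4\sigma^2)}.\qquad\square
$$

The second lemma says that, up to the perturbation, an example can push the runs apart only to the extent that its deletion is uncertain. Put $\varphi(x)=x\sqrt{2\log(1/x)}$ and $\varphi(0)=0$. On $[0,1/2]$, this function is increasing and at most $\sqrt x$.

**Lemma 4 (One round).** *Let $\nu$ be a distribution on $\mathcal F$ under which $w_B(s)$ satisfies the conclusion of Lemma 3(a) with mean $v'$. If $i\in I_s$ and $p_i\le1/2$, then*

$$
\mathbb E_\nu\big[a_i(s)\langle w_B(s)-v',\zeta_i(s)\rangle\big]\le\big(2\sigma\varphi(p_i)+4\varepsilon\big)\,\mathbb E_\nu a_i(s).
$$

*Proof.* Put $Y=\langle w_B(s)-v',z_i\rangle$. On the event $i\notin B$, put $Y'=Y+\xi_i(s)$. Accuracy and $\|w_B(s)-v'\|\le2R$ give

$$
\langle w_B(s)-v',\zeta_i(s)\rangle\le Y+2\varepsilon\le Y'+3\varepsilon.
$$

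On this event, $a_i(s)$ is a fixed nonincreasing function of $Y'$, so their conditional covariance is nonpositive. The left side of the lemma is therefore at most

$$
\big(\mathbb E[Y\mid i\notin B]+4\varepsilon\big)\,\mathbb Ea_i(s).
$$

If $p_i=0$, the conditional mean is zero. Otherwise, Jensen's inequality gives $\exp(\lambda\mathbb E[-Y\mid i\in B])\le e^{\lambda^2\sigma^2/2}/p_i$ for all $\lambda>0$. Thus $\mathbb E[-Y\mid i\in B]\le\sigma\sqrt{2\log(1/p_i)}$. Since $\mathbb EY=0$,

$$
\mathbb E[Y\mid i\notin B]=\frac{p_i}{1-p_i}\,\mathbb E[-Y\mid i\in B]\le2\sigma\varphi(p_i).\qquad\square
$$

## 3 Main result

We count $\mathcal F$ by viewing its outputs at a resolution $\sigma$. At infinite resolution they form a single cluster, whereas at fine resolution a pinned cluster is essentially one run. Following the trajectory bounds the loss incurred at each refinement.

**Lemma 5 (Deletion count).** *Suppose also that every run in $\mathcal F$ has $A/m\le\bar k$ and $(Q+\varepsilon A)/m^2\le E$. Then, for every $p\in(0,1/2]$,*

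$$
|\mathcal F|\le2p^{-q}(1-p)^{-q-r}\exp\Big(C\bar k\,p\log\frac1p+16E\log\frac{2N}{p^2}\Big).
$$

*Proof.* Define

$$
Z(\sigma)=\max_{\pi,v}\ \rho(\pi)\sum_{B\in\mathcal F_\pi}\exp\Big(-\frac{\|w_B-v\|^2}{2\sigma^2}\Big).
$$

*The two ends.* The empty pinning shows that $\liminf_{\sigma\to\infty}Z(\sigma)\ge|\mathcal F|$. Next take

$$
\sigma_0^2=\frac{m^2}{4\log(2N/p^2)}.
$$

By Lemma 3(b), the unpinned $p_i$ sum to at most $1/2$ at this resolution. So with probability at least $1/2$, the set $B$ equals the set of indices pinned as deleted. That single summand is at most one, so the whole sum is at most two. By (3),

$$
Z(\sigma_0)\le2p^{-q}(1-p)^{-q-r}.\tag{4}
$$

*One refinement.* Fix $\sigma$, write $x=m/\sigma$, and set

$$
\chi(\sigma)=\frac2\sigma\times\begin{cases}\varphi(p)&\text{if }x^2\le24\log(1/p),\\ p\,e^{-x^2/24}&\text{otherwise.}\end{cases}
$$

Every index in Lemma 3 that is not pinned as deleted satisfies

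$$
2\varphi(p_i)/\sigma\le\chi(\sigma).\tag{5}
$$

In the first case, this follows from $p_i\le p$. In the second, $e^{-x^2/24}\le p$. Hence $p_i\le e^{-x^2/6}$ and $\varphi(p_i)\le e^{-x^2/12}\le pe^{-x^2/24}$.

Let $A_B(s)$ and $Q_B(s)$ be the mass and quadratic variation accumulated before round $s$. Define

$$
c_B(s)=\exp\Big(\Big(\chi(\sigma)+\frac{4\varepsilon}{\sigma^2}\Big)A_B(s)+\frac{Q_B(s)}{2\sigma^2}\Big),
$$

$$
Z_s=\max_{\pi,v,v'}\ \rho(\pi)\sum_{B\in\mathcal F_\pi}c_B(s)\exp\Big(-\frac{\|w_B-v\|^2+\|w_B(s)-v'\|^2}{2\sigma^2}\Big).
$$

We claim that $Z_{s+1}\ge Z_s$. Take a maximizer for $Z_s$, and let $\nu$ be the distribution of Lemma 3 for $X_B=(w_B,w_B(s))$. Put $D=w_B(s+1)-w_B(s)$. Evaluate the objective of $Z_{s+1}$ at $(\pi,v,v'+\mathbb E_\nu D)$. Jensen's inequality and $\mathbb E_\nu w_B(s)=v'$ give

$$
\begin{aligned}
\log\frac{Z_{s+1}}{Z_s}\ge{}&\Big(\chi(\sigma)+\frac{4\varepsilon}{\sigma^2}\Big)\sum_{i\in I_s}\mathbb Ea_i(s)-\frac{\mathbb E\langle w_B(s)-v',D\rangle}{\sigma^2}\\
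&+\frac{\mathbb E\|D\|^2-\mathbb E\|D-\mathbb ED\|^2}{2\sigma^2}.
\end{aligned}
$$

The last term is nonnegative. Indices pinned as deleted have $a_i(s)=0$. Applying Lemma 4 and (5) to the other indices shows that the first line is nonnegative too. This proves the claim.

All runs start at zero, so $Z_0=Z(\sigma)$. At $s=s_*$, use $\|w-v\|^2+\|w-v'\|^2\ge2\|w-(v+v')/2\|^2$ and the assumed bounds on $A$ and $Q$. This yields

$$
Z(\sigma)\le Z_{s_*}\le\exp\Big(\bar km\chi(\sigma)+\frac{4Em^2}{\sigma^2}\Big)Z(\sigma/\sqrt2).\tag{6}
$$

*All refinements.* Apply (6) at $\sigma_j=2^{j/2}\sigma_0$ for $j\ge1$. The numbers $x_j=m/\sigma_j$ form a geometric sequence. Those with $x_j^2\le24\log(1/p)$ sum to $O(\sqrt{\log(1/p)})$, and $\sum_jx_je^{-x_j^2/24}=O(1)$. Hence

$$
\sum_{j\ge1}m\chi(\sigma_j)\lesssim p\log\frac1p,\qquad\sum_{j\ge1}\frac{m^2}{\sigma_j^2}=4\log\frac{2N}{p^2}.
$$

Combining these sums with (4) proves the lemma. $\square$

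Through (2), this count becomes a generalization bound.

> **Theorem 6 (Margin bound along the trajectory).** Fix a gradient run as in Definition 1, parameters $\varepsilon,R,\theta$, a gap $m>0$, and $\delta\in(0,1)$. For its output $w$, define
>
> $$
> r=\#\{i:\langle w,z_i\rangle<\theta+m\},\qquad k=1+\frac Am,\qquad\Xi=\frac{(Q+\varepsilon A)\log(en)}{m^2}+\log\frac{r+2}{\delta}.
> $$
>
> For every data distribution, with probability at least $1-\delta$, either the run is not $(\varepsilon,R)$-accurate or
>
> $$
> \operatorname{err}_\theta(w)\le\frac rn+\frac Cn\Big(k\log\Big(2+\frac rk\Big)+\sqrt{r\Xi}+\Xi\Big).
> $$
>
> The constant $C$ is absolute. In particular, $\operatorname{err}_\theta(w)\lesssim(r+k+\Xi)/n$.

All three quantities can be read off the training run. The first term of $\Xi$ is the price of discretization and perturbation.

To compare with classical bounds, take an exact run with $\theta=0$ and $r=0$. Then $\|w\|^2=\sum_{s,i}a_i(s)\langle w,z_i\rangle\ge mA$, so $k\le1+\|w\|^2/m^2$. The usual margin complexity thus appears without the logarithmic factor that is unavoidable for arbitrary classifiers.

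The theorem also applies to noisy data. For logistic gradient descent with $\eta\le4$, the descent inequality gives $Q\le2\eta\log2$, so $\Xi\lesssim\log(en/\delta)$ whenever $m\ge1$. The training margin error has coefficient one, and the complexity enters almost linearly. Uniform bounds instead contain the square root of $r$ times their complexity [7], although the two complexities need not be comparable when $r>0$.

### 3.1 Proof of Theorem 6

Fix integers $0\le r\le n$ and $\bar k,j\ge1$. Let $\mathcal E$ be the event that the run is accurate, has exactly $r$ scores below $\theta+m$, and satisfies

$$
A/m\le\bar k,\qquad(Q+\varepsilon A)\log(en)/m^2\le j.
$$

Set

$$
\delta'=\frac{\delta}{2(r+2)^2\bar k^2j^2},\quad X=j+\log\frac1{\delta'},\quad q=\big\lceil\bar k+\sqrt{rX}+X\big\rceil,\quad p=\frac q{r+2q}.
$$

We show that, outside an event of probability $\delta'$, the event $\mathcal E$ implies

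$$
n\operatorname{err}_\theta(w)\le r+C\big(q+\bar k\log(2+r/\bar k)\big).\tag{7}
$$

This is trivial for $q>n$, so let $q\le n$. Then $1/(3n)\le p\le1/2$ and $\log(2N/p^2)\le4\log(en)$. Moreover,

$$
(1-p)^{-q-r}\le e^q,\qquad\binom{n+q}q^{-1}\le\frac{q!}{n^q}\le e\sqrt q\Big(\frac q{en}\Big)^q.
$$

Apply (2) to the examples together with their stamps. Lemma 5 gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac{n\operatorname{err}_\theta(w)}{r+2q}\Big)^q\Big]\le2e\sqrt q\,\exp\Big(C\bar kp\log\frac1p+64j\Big).
$$

By Markov's inequality, outside probability $\delta'$ the event $\mathcal E$ implies $n\operatorname{err}_\theta(w)\le(r+2q)e^y$, where

$$
y=\frac{C\bar k\log(2+r/\bar k)}{r+2q}+\frac{64X+\log(2e\sqrt q)}q.
$$

Since $q\ge\max\{\bar k,X\}$, we have $y\lesssim1$ and hence $e^y\le1+Cy$. Also $rX\le q^2$, and

$$
\log q\le\log(r+2)+\frac q{r+2}\le X+\frac q{r+2}.
$$

These inequalities give $(r+2q)y\lesssim\bar k\log(2+r/\bar k)+q$, which proves (7).

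The probabilities $\delta'$ sum to at most $\delta$. We may therefore use (7) with the observed $r$, with $\bar k=\lfloor k\rfloor$, and with $j=1+\lfloor(Q+\varepsilon A)\log(en)/m^2\rfloor$. From $\log\bar k\le\log(r+2)+k/(r+2)$ we get $X\lesssim\Xi+k/(r+2)$. Thus $q\lesssim k+\sqrt{r\Xi}+\Xi$. Since $x\mapsto x\log(2+r/x)$ is increasing, the theorem follows. $\square$

### 3.2 Case of the logistic loss

Let $\ell(x)=\log(1+e^{-x})$. We treat two models $F(w;x)$ together. The margin condition for the network is that of [9].

**Assumption 7.** One of the following holds for some $\gamma\in(0,1]$.

*(Linear.)* $F(w;x)=\langle w,x\rangle$ and $\|x\|\le1$. Some unit vector $u$ satisfies $y\langle u,x\rangle\ge\gamma$ almost surely.

*(Network.)* $\|x\|=1$, the width $M$ is even, and

$$
F(w;x)=\frac1{\sqrt M}\sum_{j=1}^Mc_j\,[\langle\omega_j+w_j,x\rangle]_+.
$$

For $j\le M/2$, the vectors $\omega_j=\omega_{j+M/2}$ are independent standard Gaussians, and $c_j=1=-c_{j+M/2}$. Some measurable map $\psi$ with $\|\psi\|\le1$ satisfies, almost surely,

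$$
y\,\mathbb E_\omega\big[\langle\psi(\omega),x\rangle\mathbf 1\{\langle\omega,x\rangle>0\}\big]\ge\gamma.
$$

In each of $T$ epochs, shuffle the sample and cut it into batches of size $b\le n$, with a possibly smaller last batch. Starting from $w_{-1}=w_0=0$, process batch $J_s$ by

$$
w_{s+1}=w_s+\mu(w_s-w_{s-1})-\frac\eta b\sum_{i\in J_s}\nabla_w\,\ell\big(y_iF(w_s;x_i)\big).\tag{8}
$$

The ReLU derivative at zero is taken to be zero. The choice $b=n$, $\mu=0$ is plain gradient descent.

> **Theorem 8 (Optimal learning in polynomial time).** For every $\eta>0$, $\mu\in[0,1)$, and $\alpha>0$, there is a constant $C=C(\eta,\mu,\alpha)$ with the following property. Suppose that Assumption 7 holds and that
>
> $$
> t:=\frac{Tn}b\ \ge\ \frac1{\gamma^2}\Big(n+\frac n{b\gamma}\Big)^{1+\alpha}.\tag{9}
> $$
>
> Put $S=\log(\gamma^2t)$. In the network case, suppose also that $M\ge C\big((S/\gamma)^8+(S/\gamma)^4\log(1/\delta)\big)$. Then, with probability at least $1-\delta$, the last iterate $w$ of (8) satisfies
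>
> $$
> \Pr_{(x,y)}\big(yF(w;x)\le0\big)\le C\,\frac{\gamma^{-2}+\log(1/\delta)}n.
> $$

For full batches and $n\ge\gamma^{-2}$, condition (9) asks for about $n^{1+\alpha}/\gamma^2$ steps. With $\eta\le1$, order $n/\gamma^2$ steps can be necessary just to separate the training set [5].

The mechanism is a cancellation. The run spends mass $A\lesssim S/\gamma^2$ and raises every training score to order $S$, so $k\lesssim\gamma^{-2}$. Batching, momentum, and nonlinearity perturb scores by only $O(1)$, which contributes $O(\gamma^{-2})$ to $\Xi$. Appendix A gives the proof.

### 3.3 Lower bounds and polynomial tails

The rate in Theorem 8 is optimal for both models. Any labels $y_1,\dots,y_d$ on orthonormal inputs $e_1,\dots,e_d$ are separated with margin $d^{-1/2}$ by $u=d^{-1/2}\sum_iy_ie_i$. Taking $\psi\equiv u$ gives network margin $d^{-1/2}/2$. Both classes therefore shatter $\Omega(\gamma^{-2})$ points. By the classical lower bounds [19, 20], for sufficiently small $\gamma$ and $\delta$, every learner has error $\Omega(\min\{1,(\gamma^{-2}+\log(1/\delta))/n\})$ with probability at least $\delta$ on some admissible distribution.

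Polynomially tailed losses can lead gradient descent to a poor margin [21]. The next result determines the cost in test error. Fix $\beta>1$ and define $\ell$ by

$$
-\ell'(x)=(1+[x]_+)^{-\beta},\qquad\ell(\infty)=0.
$$

> **Theorem 9 (Exact rate for polynomial tails).** Run gradient descent on this loss from zero, with $\eta\le1/\beta$ and $n\ge\gamma^{-2}$. All constants depend only on $\beta$.
>
> (a) For every distribution with linear margin $\gamma$ and every fixed $t\ge n/\eta$, with probability at least $1-\delta$,
>
> $$
> \operatorname{err}_0(w(t))\lesssim(\gamma^2n)^{-\beta/(\beta+1)}+\frac{\log(1/\delta)}n.
> $$
>
> (b) If $\gamma\le\gamma_0(\beta)$, there is a distribution with linear margin $\gamma$ such that, with probability at least $1/2$,
>
> $$
> \operatorname{err}_0(w(t))\gtrsim(\gamma^2n)^{-\beta/(\beta+1)}\qquad\text{for all }t\ge1/(\eta\gamma^2).
> $$

The surrogate-risk bound of [8] gives the exponent $(\beta-1)/(\beta+1)$ at its best stopping time. Part (a) improves this polynomially, and part (b) shows that further training cannot improve it again. The proof is in Appendix B.

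## 4 Discussion and open questions

**What the optimizer must provide.** Alignment with the max-margin direction plays no part in our proofs. It is enough that examples with higher scores receive less weight, and that the total weight is proportional to the margin gained. Theorem 9 shows that the second requirement can fail even for a smooth convex loss.

**Other training rules.** The coupling in Section 2 uses a schedule that survives the deletion of examples. It does not directly cover a fixed number of draws with replacement, or data-dependent stepsizes such as those of Adam. The constant in Theorem 8 depends on $\eta$, so that theorem makes no claim for stepsizes growing with $n$.

**Remaining gaps.** The network result stays in the tangent-kernel regime, and we have not optimized its width. Feature learning would require a replacement for Lemma 4. We also do not know whether $\log(2+r/k)$ and $\log(r+2)$ can be removed from Theorem 6 for noisy data.

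## Appendix A. Logistic loss (proof of Theorem 8)

Constants in this appendix may depend on $\eta,\mu,\alpha$. Condition (9) implies $n\le e^S$, so the theorem is trivial when $S$ is bounded. We therefore assume that $S$ exceeds a sufficiently large constant. Put

$$
g(x)=\frac1{1+e^x},\qquad R=\frac{13S}\gamma,\qquad\bar\eta=\frac\eta{1-\mu},\qquad\kappa=\frac{\bar\eta}{1-\mu}.
$$

For an example $(x,y)$, let $f(w)=yF(w;x)$, let $\zeta(w)$ be its gradient as used in (8), and let $z=\zeta(0)$. In both models, $f(0)=0$ and $\|\zeta\|\le1$. Increments of $f$ are line integrals of $\zeta$ along segments.

### A.1 Regular examples

In the network case, set $u=M^{-1/2}(c_j\psi(\omega_j))_{j\le M}$, so that $\|u\|\le1$. In either model, call an example *regular* if

$$
\langle u,z\rangle\ge\gamma/2\qquad\text{and}\qquad\sup_{\|w\|\le R}\|\zeta(w)-z\|\le1/R.
$$

A regular example satisfies $|f(w)-\langle w,z\rangle|\le1$ whenever $\|w\|\le R$. In the linear case, almost every example is regular. For networks we use the usual activation count, as in [9].

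**Lemma 10.** *With probability at least $1-\delta/4$ over the initialization, the irregular examples have probability at most $\delta/(4n)$.*

*Proof.* Fix an example satisfying the margin condition. The score $\langle u,z\rangle$ averages $M/2$ independent variables in $[-1,1]$ with mean at least $\gamma$. By Hoeffding's inequality, it is below $\gamma/2$ with probability at most $e^{-M\gamma^2/16}$.

Put $\iota=1/(3R^2)$. Since $\Pr(|\langle\omega_j,x\rangle|\le\iota)\le\iota$, at most $2\iota M$ units satisfy $|\langle\omega_j,x\rangle|\le\iota$, except with probability $e^{-M\iota^2}$. Any other unit can change its activation only if $\|w_j\|>\iota$. Thus, for $\|w\|\le R$ and $M\ge27R^8$,

$$
\|\zeta(w)-z\|^2\le2\iota+\frac{R^2}{M\iota^2}\le\frac1{R^2}.
$$

The width condition and $\log n\le S$ make the two failure probabilities sum to at most $\delta^2/(16n)$. Average over the example and apply Markov's inequality. $\square$

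With probability at least $1-\delta/2$, the conclusion of Lemma 10 holds and all training examples are regular. Sections A.2 and A.3 are deterministic on this event.

### A.2 Norm and mass

We remove momentum by the standard substitution $v_s=(w_s-\mu w_{s-1})/(1-\mu)$ [22]. Then

$$
v_{s+1}=v_s+\frac{\bar\eta}b\sum_{i\in J_s}g(f_i(w_s))\zeta_i(w_s),\qquad w_{s+1}=\mu w_s+(1-\mu)v_{s+1}.\tag{10}
$$

Define the mass of a step and the lag by

$$
a_s=\frac{\bar\eta}b\sum_{i\in J_s}g(f_i(w_s))\le\bar\eta,\qquad d_s=\|v_s-w_s\|.
$$

From (10), $\|v_{s+1}-v_s\|\le a_s$ and $d_{s+1}\le\mu(d_s+a_s)$. With $A=\sum_sa_s$, it follows that

$$
d_s\le\kappa,\qquad A+\sum_sd_s\le\frac A{1-\mu}.\tag{11}
$$

**Lemma 11.** *All $v_s$ and $w_s$ have norm at most $R$, and $A\le52S/\gamma^2$.*

*Proof.* We use the Perceptron argument [23] inductively. Suppose that $v_0,\dots,v_{s-1}$ lie in the ball of radius $R$. Then so do $w_0,\dots,w_{s-1}$, which are convex combinations of them. Put $A_s=\sum_{j<s}a_j$.

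Regularity gives $\langle u,\zeta_i(w_j)\rangle\ge\gamma/4$, and hence $A_s\le4\|v_s\|/\gamma$. It also gives $\langle v_j,\zeta_i(w_j)\rangle\le f_i(w_j)+2+\kappa$. For every real $x$ we have $xg(x)\le Sg(x)+e^{-S}$. Expanding the squared norms in (10) therefore yields

$$
\|v_s\|^2\le(2S+4+3\kappa)A_s+2\bar\eta te^{-S}\le3SA_s+\frac{S^2}{\gamma^2}\le\frac{12S}\gamma\|v_s\|+\frac{S^2}{\gamma^2}.
$$

Thus $\|v_s\|\le13S/\gamma$, which closes the induction and bounds $A_s$. $\square$

### A.3 The last iterate

Write $L(v)=n^{-1}\sum_i\ell(f_i(v))$ and $G(v)=n^{-1}\sum_ig(f_i(v))\le L(v)$. Set

$$
H=\frac{\bar\eta n}b,\qquad\lambda=\frac{312}\eta Se^{-S}.
$$

By (9), both $n\lambda$ and $H\lambda/\gamma$ are $O(Se^{-\alpha S/(1+\alpha)})$. We may thus assume that

$$
n\lambda\le\frac12,\qquad D:=\frac{6H\lambda}{1-\mu}\le\frac\gamma{24}.
$$

**Lemma 12.** *The final value of $v_s$ satisfies $L(v_s)\le\lambda$.*

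*Proof.* For an epoch, let $v$ and $d$ be the initial values of $v_s$ and $d_s$, and let $a$ be its mass. By (10), all its iterates lie within $a+d$ of $v$. We repeatedly use that $\log g\circ f_i$ is $1$-Lipschitz.

By (11) and Lemma 11, some epoch has

$$
a+d\le\frac A{(1-\mu)T}\le\frac{H\lambda}6\le1.
$$

Each example is visited once in that epoch, so $HG(v)\le ea$ and $G(v)\le\lambda/2$. In particular, every $g(f_i(v))$ is at most $1/2$. Since $\ell=-\log(1-g)\le2g$ in this range, the epoch starts with

$$
L(v)\le\lambda,\qquad d\le\frac{3H\lambda}{1-\mu}.\tag{12}
$$

We show that (12) passes from one epoch to the next. While the mass accumulated within the epoch is at most $3H\lambda$, the current iterate is within $D\le1$ of $v$. Each example in the next batch then contributes at most $e(\bar\eta/b)g(f_i(v))$. These bounds sum over the epoch to $eHG(v)\le3H\lambda$. Induction over the batches gives $a\le3H\lambda$. The next initial lag is at most $\mu(d+a)\le3H\lambda/(1-\mu)$.

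For the loss, put $\Gamma=n^{-1}\sum_ig(f_i(v))z_i$, so that $\|\Gamma\|\ge\gamma G(v)/2$. Let $w^{(1)},\dots,w^{(n)}$ be any points of norm at most $R$ within distance $D$ of $v$. Then

$$
\Big\|\frac1n\sum_ig\big(f_i(w^{(i)})\big)\zeta_i(w^{(i)})-\Gamma\Big\|\le\Big(2D+\frac1R\Big)G(v)\le\frac{\|\Gamma\|}3.
$$

Let $v'$ be the value of $v_s$ at the end of the epoch. The last estimate applies to $(v'-v)/H$, and also to $-\nabla L$ at every point of the segment $[v,v']$. Two vectors within $\|\Gamma\|/3$ of $\Gamma$ have nonnegative inner product. Integrating along the segment gives $L(v')\le L(v)$. $\square$

### A.4 Application of Theorem 6

Split each update of $v_s$ in (10) into single-example updates, in the shuffled order. This is a gradient run with independent uniform stamps and $h_j=(\bar\eta/b)g$.

An intermediate point $\tilde v$ of batch $s$ lies within $\bar\eta$ of $v_s$. Hence $\|\tilde v\|\le2R$ and

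$$
|f_i(w_s)-\langle\tilde v,z_i\rangle|\le1+2\kappa.
$$

The run is therefore $(2+2\kappa,2R)$-accurate. It has mass $A\le52S/\gamma^2$ and quadratic variation $Q\le\bar\eta A$.

Let $v$ be its output, and set $m=\alpha S/(4+4\alpha)$. Lemma 12 gives $g(f_i(v))\le n\lambda\le1/2$. Thus, for large $S$,

$$
\langle v,z_i\rangle\ge\log\frac1{2n\lambda}-1\ge4m-\log S-O(1)\ge3m.
$$

Apply Theorem 6 conditionally on the initialization, with $\theta=2m$ and failure probability $\delta/2$. We have $r=0$ and $k\lesssim\gamma^{-2}$. Since $\log(en)\lesssim S$, we also have $\Xi\lesssim\gamma^{-2}+\log(1/\delta)$. Therefore

$$
\operatorname{err}_{2m}(v)\lesssim\frac{\gamma^{-2}+\log(1/\delta)}n.
$$

If the last iterate $w$ misclassifies a regular test example, then $\langle v,z\rangle\le1+\kappa\le2m$. Irregular test examples add at most $\delta/(4n)$. This proves Theorem 8. $\square$

## Appendix B. Polynomial tails (proof of Theorem 9)

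Constants here depend only on $\beta$. Let $g=-\ell'$, let $\tau=\eta t\ge\gamma^{-2}$, and put $\Lambda=(\gamma^2\tau)^{1/(\beta+1)}\ge1$. Write $w=w(t)$ and $G=n^{-1}\sum_ig(\langle w,z_i\rangle)$.

**Lemma 13.** *On every sample with margin $\gamma$,*

$$
A\le4\Lambda/\gamma^2,\qquad Q\lesssim1,\qquad\gamma G\le\|\nabla L(w)\|\lesssim\gamma\Lambda^{-\beta}.
$$

*Proof.* Taking inner products with a unit separator $u$ gives $\gamma A\le\|w\|$ and $\gamma G\le\|\nabla L(w)\|$. Since $xg(x)\le\Lambda g(x)+\Lambda^{1-\beta}$, expanding the squared norm gives

$$
\gamma^2A^2\le\|w\|^2\le(2\Lambda+\eta)A+2\tau\Lambda^{1-\beta}\le3\Lambda A+2\Lambda^2/\gamma^2.
$$

Hence $A\le4\Lambda/\gamma^2$.

The function $L$ is convex and $\beta$-smooth, and $\eta\le1/\beta$. We use three standard consequences: each step decreases $L$ by at least $\eta\|\nabla L\|^2/2$; the gradient norm is nonincreasing; and $L(w(s))\le L(v)+\|v\|^2/(2\eta s)$ for every $v$.

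The first gives $Q\le2\eta\ell(0)$. Note that $t\ge2$ because $\eta<1$. The third, with $v=\Lambda u/\gamma$ and $s=\lfloor t/2\rfloor$, gives $L(w(s))\lesssim\Lambda^{1-\beta}$. Applying the first two over the remaining steps yields

$$
\|\nabla L(w)\|^2\lesssim\Lambda^{1-\beta}/\tau=\gamma^2\Lambda^{-2\beta}.\qquad\square
$$

**Upper bound.** Take $\theta=0$ and $m=(\tau/n)^{1/(\beta+1)}\ge1$. Put

$$
K=\gamma^{-2}(\gamma^2n)^{1/(\beta+1)}=n(\gamma^2n)^{-\beta/(\beta+1)}.
$$

Lemma 13 gives $k\lesssim K$ and $r\le nG/g(m)\lesssim n(m/\Lambda)^\beta=K$. Also $\log(en)=1+\log(\gamma^2n)+\log\gamma^{-2}\lesssim K$, so $\Xi\lesssim K+\log(1/\delta)$. Theorem 6 proves (a).

**Lower bound.** We use a frequent example opposed by rare ones, in the spirit of [5, 21], and give each rare example a private coordinate. Let

$$
z^{(0)}=\gamma e_1+\tfrac12e_2,\qquad z^{(j)}=\gamma e_1-\tfrac12e_2+\tfrac12e_{j+2}\quad(1\le j\le10n^2).
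$$

For $\gamma^2\le1/12$, these points lie in the unit ball and have margin $\gamma$ along $e_1$. Spread the probability $p=c(\gamma^2n)^{-\beta/(\beta+1)}$ uniformly over the points with $j\ge1$, and give the rest to $z^{(0)}$. We first choose $c\le1/4$ small in terms of $\beta$, and then choose $\gamma_0$ small.

Let $n_1$ be the number of rare training examples. Since $np\ge c/\gamma^2$, Chebyshev's inequality and a union bound over pairs show that, with probability at least $1/2$, these examples are distinct and $np/2\le n_1\le2np$. Fix such a sample and any $t\ge1/(\eta\gamma^2)$.

Let $A_0$ and $A_1$ be the total masses placed on frequent and rare examples. By symmetry, each rare training example has mass $A_1/n_1$. The scores of the frequent point, an unseen rare point, and a seen rare point are, respectively,

$$
m_0=\gamma^2A+\frac{A_0-A_1}4,\qquad m_*=\gamma^2A-\frac{A_0-A_1}4,\qquad m_1=m_*+\frac{A_1}{4n_1}.
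$$

Suppose that $m_*>0$. Then $m_1>0$, $A_0\le2A_1$, $A_1\le4n_1m_1$, and $m_0\le2\gamma^2A$. Together with Lemma 13, these give

$$
[m_0]_+\le\min\{8\Lambda,\ 48\gamma^2np\,m_1\}.\tag{13}
$$

Put $G_0=(1-n_1/n)g(m_0)$ and $G_1=(n_1/n)g(m_1)$. By (13), $G_0\ge(9\Lambda)^{-\beta}/2$. The second coordinate of $\nabla L(w)$ is $(G_1-G_0)/2$, so Lemma 13 gives $|G_1-G_0|\lesssim\gamma\Lambda^{-\beta}$. For small $\gamma_0$, it follows that $G_1\ge G_0/2$. Thus $8p\,g(m_1)\ge g(m_0)$, that is,

$$
1+m_1\le(8p)^{1/\beta}(1+[m_0]_+).\tag{14}
$$

Insert (14) into (13) and use $\gamma^2np^{1+1/\beta}=c^{1+1/\beta}$. For small $c$, we obtain $[m_0]_+\le(1+[m_0]_+)/2$, and hence $[m_0]_+\le1$. Now (14) gives $1\le2(8c)^{1/\beta}$, which is false for small $c$.

Therefore $m_*\le0$, and every unseen rare point is misclassified. These points have total probability at least $0.9p$. This proves (b). $\square$
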